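# Optimal measurement complexity of post-variational quantum neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A post-variational quantum neural network fits a linear combination of $m$ fixed expectation values to $d$ labelled data points. Huang and Rebentrost showed that $\mathcal O(m^2d\,\epsilon^{-2}\log(md))$ measurements bring the root-mean-square error within $\epsilon$ of its minimum over the unit ball. We show that $\mathcal O\big((m^2+m^{3/2}\log(1/\epsilon))/\epsilon^2\big)$ measurements suffice for every $d$, with no assumption on conditioning, on the labels or on the quality of the fit. For $\epsilon\ge2^{-\sqrt m}$ this is $\mathcal O(m^2/\epsilon^2)$, with no logarithmic factor. We prove a matching lower bound, which for $d\ge m$ holds against arbitrary entangled measurements. In the same range of $\epsilon$, fixing all measurements in advance raises the worst-case cost by a factor $\Theta(\log(1/\epsilon))$. Giving every measured data point the same number of shots requires $\Omega(m^2/\epsilon^3)$ measurements.

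## I. Introduction

Post-variational quantum neural networks [1] keep their quantum circuits fixed and train only a classical linear readout. The optimization is convex, so the quantum cost of training is the number of measurements needed to pose it accurately. Huang and Rebentrost [1] bound this cost by estimating every entry of the $d\times m$ feature matrix to the same precision. Their guarantee for $\ell_2$-constrained regression uses $\mathcal O(m^2d\,\epsilon^{-2}\log(md/\delta))$ measurements for excess root-mean-square error (RMSE) $\epsilon$ and failure probability $\delta$.

Standard tools improve this only partly. Using the spectral norm of a random matrix [2] in their proof gives $\mathcal O(m(m+d)/\epsilon^2)$ for constant $\delta$, which still grows with $d$. Stochastic gradient methods for noisy or partly observed features [3, 4], and multilevel methods for nested expectations [5], remove $d$. However, they decrease the *squared* error as the inverse square root of the number of samples. Excess RMSE $\epsilon$ can require excess squared error $\epsilon^2$, so their guarantees cost $\epsilon^{-4}$.

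Recent work treats related models. Gan et al. [6] study shot noise in the labels. Lo Monaco et al. [7] identify the bias that shot noise in the features causes in pseudoinverse training. Romancino et al. [8] remove this bias to leading order, using classical descriptions of the training states and an informationally complete measurement. Dang, Patil and Rinaldo [9] find minimax rates for Gaussian designs with a common noise level, under spectral assumptions. In active regression [10], the features are known and the labels are costly. None of these gives a worst-case bound of order $\epsilon^{-2}$, independent of $d$, for the problem of [1].

In this paper we give such a bound, with the optimal dependence on $m$. Two kinds of data make the problem hard. Rare data points with large features can be found only by inspecting many points, while small features shared by many points are best resolved by measuring a few points precisely. Our protocol makes the number of shots spent on a point proportional to its statistical weight. It chooses the weight by testing the point's leverage score, which takes about $\sqrt m$ times fewer shots than measuring its features.

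The technical contributions are this screening procedure, an analysis of it that uses only second moments and so avoids the logarithms of matrix concentration, and the lower bounds. Several ingredients are borrowed:

- products of two independent estimates as unbiased gradients [3];
- unbiased weights from randomly chosen levels [11];
- early stopping of coin tests [12];
- leverage sampling along a decreasing sequence of ridge parameters [13];
- the exchangeability argument of Mourtada and Rosasco [14];
- the self-bounding analysis of stochastic gradient descent [15];
- Assouad's method [16] and Ambainis's inner-product argument [17].

## II. Preliminaries

### A. Notations

We write $[h]=\{1,\dots,h\}$. The symbols $\|\cdot\|_2$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, spectral and Frobenius norms, and $\preceq$ is the semidefinite order. All implied constants are absolute.

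### B. Problem setting

The dataset is $\{(x_i,y_i)\}_{i=1}^d$, with known labels $Y=(y_1,\dots,y_d)^\intercal\in\mathbb R^d$. A $(p,q)$-hybrid strategy [1] combines $p$ fixed circuits $U_a$ with $q$ observables $O_b$, where $\|O_b\|\le1$. This gives $m=pq$ *quantum neurons* $\mathfrak O_j=U_a^\dagger O_bU_a$. Let $Q_{ij}=\operatorname{tr}(\mathfrak O_j\rho(x_i))$, and let $Q_i\in[-1,1]^m$ be the $i$-th row of $Q$, written as a column. Define
$$
\mathcal L(\alpha)=\frac{\|Y-Q\alpha\|_2}{\sqrt d},\qquad 
\Delta\mathcal L(\hat\alpha)=\mathcal L(\hat\alpha)-\min_{\|\alpha\|_2\le1}\mathcal L(\alpha).
$$
A protocol *succeeds* if it outputs $\hat\alpha$ with $\|\hat\alpha\|_2\le1$ and $\Delta\mathcal L(\hat\alpha)\le\epsilon$. It learns about $Q$ only from copies of the states $\rho(x_i)$, and its cost is the number of copies consumed.

A *direct measurement* measures one $\mathfrak O_j$ on one copy. A protocol is *one-batch* if it chooses all its measurements, possibly at random, before seeing any outcome.

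**Definition 1.** A *sweep* of data point $i$ uses fresh copies of $\rho(x_i)$ to return a random vector with mean $Q_i$ and covariance $\preceq I$.

Measuring each neuron once is a sweep of cost $m$. Classical shadows [18] give a sweep of cost $p\lceil\nu\rceil$, where $\nu=\max_{\|c\|_2=1}\|\sum_bc_bO_b\|_S^2$, because the squared shadow norm $\|\cdot\|_S^2$ bounds the variance of one snapshot.

## III. Design of the measurement protocol

### A. Normalizing the labels

Let $\Lambda=\|Y\|_2/\sqrt d$. If $\Lambda=0$, then $\hat\alpha=0$ is optimal. Otherwise put
$$
c_i=\Big(1+\frac{y_i^2}{\Lambda^2}\Big)^{-1/2},\qquad \pi_i=\frac1{2dc_i^2},\qquad v_i=c_i\,(Q_i,y_i)\in\mathbb R^{m+1}.
$$
Then $\pi$ is a probability distribution, $c_i\le1$ and $|c_iy_i|\le\Lambda$. Define
$$
\Sigma=\mathbb E_{i\sim\pi}\,v_iv_i^\intercal,\qquad F(w)=w^\intercal\Sigma w,\qquad \mathcal W=\{(\alpha,-1):\|\alpha\|_2\le1\}.
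$$
We have $\mathcal L(\alpha)^2=2F(\alpha,-1)$. Let $w^*$ minimize $F$ on $\mathcal W$, and let $F^*=F(w^*)\le\Lambda^2/2$.

A *$t$-average* of point $i$ is $v_i$ with $Q_i$ replaced by the mean of $t$ fresh sweeps. It has mean $v_i$ and covariance $\preceq I/t$.

The case $\Lambda>2\sqrt m$ is simple and is treated separately in Appendix B. For the procedures below and for Propositions 1 and 2, assume $\Lambda\le2\sqrt m$. With $R=\sqrt{5m}$, we then have $\|v_i\|_2\le R$ and $m+1\le R^2$.

### B. Screening data points

Fix a matrix $0\prec H\preceq I$ and an integer $K\ge0$. The *score* of point $i$ is $h_i=v_i^\intercal Hv_i/R^2\in[0,1]$.

For $0\le j<K$, let $t_j=\lceil64\cdot2^j/R\rceil$. A *vote* takes two fresh $t_j$-averages $u,u'$. It is *up* if $u^\intercal Hu'\ge2^{-j}R^2$ and *down* otherwise. The *level-$j$ test* takes at most $6(K-j)+1$ votes. It stops and answers *light* as soon as the down votes outnumber the up votes. If this never happens, it answers *heavy*.

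> **Algorithm 1:** $\mathrm{Screen}(H,K)$
>
> 1. Draw $i\sim\pi$.
> 2. For $j=0,\dots,K-1$, run the level-$j$ test on $i$. If it answers heavy, set $W=2^j$ and go to step 4. If it answers light, toss a fair coin, and on tails return $(W,z,z')=(0,0,0)$.
> 3. Set $W=2^K$.
> 4. Return $W$ and two fresh $W$-averages $z,z'$ of point $i$.

### C. Learning the scores

The matrix $H$ is learned by the same procedure. Let $A_0=I$, $H_k=2^{-k}A_k^{-1}$ and $N_k=36R^22^k$. Given $A_k$, make $N_k$ independent calls to $\mathrm{Screen}(H_k,k)$ and set
$$
A_{k+1}=\frac14A_k+2^{-k-1}I+\frac1{N_k}\sum_{s=1}^{N_k}W_sz_sz_s^\intercal. \tag{1}
$$
Since $A_k\succeq2^{-k}I$, we always have $0\prec H_k\preceq I$.

The readout is then trained by stochastic gradient descent, with preconditioner $H_K$ and gradient estimates $W(w^\intercal z')z$. The depth $K$ is chosen so that $2^{-K}$ matches the current upper estimate of $F^*$. Appendix B gives the schedule.

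## IV. Error analysis

### A. Estimation errors

We first describe a single call to Algorithm 1.

**Proposition 1** (Cost and moments of screening). *Let $\lambda=2^{-K}$. Conditionally on $i$,*
$$
\mathbb E W=1,\qquad h_i\,\mathbb EW^2\le8,\qquad\Pr(W\ne0)\le2(h_i+\lambda), \tag{2}
$$
*and the expected number of sweeps is $\mathcal O\big((1+K/R)(1+h_i/\lambda)\big)$. With $\bar h=\operatorname{tr}(H\Sigma)/R^2$, and for every $w\in\mathcal W$,*
$$
\mathbb E[Wzz'^\intercal]=\Sigma,\qquad \mathbb E[Wzz^\intercal]\preceq\Sigma+2(\bar h+\lambda)I, \tag{3}
$$
$$
\mathbb E[W^2z^\intercal Hz\mid i]\le9R^2, \tag{4}
$$
$$
\mathbb E[W^2(w^\intercal z')^2\,z^\intercal Hz]\le R^2\big(9F(w)+6\bar h+4\lambda\big). \tag{5}
$$

Screening is thus cheap and accurate when $\bar h=\mathcal O(\lambda)$. The recursion (1) maintains this condition in expectation.

**Proposition 2** (Quality of the learned scores). *Let $\tau_k=\operatorname{tr}(A_k^{-1}\Sigma)/R^2$, so that $\bar h=2^{-k}\tau_k$ for $H=H_k$. For every $k\ge0$,*
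$$
\mathbb E\tau_k\le2,\qquad\mathbb EA_k\preceq2\Sigma+26\cdot2^{-k}I.
$$

Both propositions are proved in Appendix A.

### B. Error propagation through training

Appendix B turns these estimates into our main result.

**Theorem 3** (Constrained regression at a cost independent of the dataset size). *Let $\epsilon,\delta\in(0,1/2]$. There is a protocol that, for every hybrid strategy with $m$ neurons and every dataset, succeeds with probability at least $1-\delta$ using at most*
$$
\mathcal O\!\left(\frac{m+\sqrt m\log(1/\epsilon)}{\epsilon^2}\log\frac1\delta\right)
$$
*sweeps. With direct measurements, its cost is*
$$
\mathcal O\!\left(\frac{m^2+m^{3/2}\log(1/\epsilon)}{\epsilon^2}\log\frac1\delta\right).
$$
*A one-batch protocol achieves the same guarantee with these bounds multiplied by $\mathcal O(\log(1/\epsilon))$.*

The theorem also covers unconstrained regression. Suppose that a least-squares solution is known to have norm at most $B\ge1$. Apply the theorem to $Y/B$ with accuracy $\epsilon/B$, and multiply the output by $B$.

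For the unconstrained problem, [1] obtains $\mathcal O(m^3d\,\epsilon^{-2}\log(md/\delta))$ when $Q$ has bounded condition number, $\|Y\|_2=\mathcal O(\sqrt d)$ and $\|Q\|=\Omega(\sqrt d)$. These assumptions give $B=\mathcal O(1)$, so the bound of Theorem 3 applies there as well.

### C. Lower bounds

The next two theorems concern protocols that succeed with probability at least $2/3$ on every instance. They hold already for pure states and the neurons $Z_1,\dots,Z_m$ on $m$ qubits. The proofs are in Appendix C.

**Theorem 4** (Measurements needed by adaptive protocols). *Let $0<\epsilon\le1/128$.*

*(a) For all $m,d\ge1$, a protocol using direct measurements needs $\Omega(m^2/\epsilon^2)$ of them.*

*(b) For all $m,d\ge2$, any protocol needs $\Omega(m\min(m,d)/\epsilon^2)$ copies, even with quantum memory, adaptive choice of data points and joint measurements.*

Thus, for $d\ge m$ and $2^{-\sqrt m}\le\epsilon\le1/128$, no measurement scheme improves on direct measurement by more than a constant factor in the worst case. This includes classical shadows, although the observables are 1-local and commute.

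**Theorem 5** (Measurements needed in one batch). *Let $m\ge2$, $0<\epsilon\le10^{-10}$ and $d\ge400m^2/\epsilon^2$. A one-batch protocol using direct measurements needs $\Omega(m^2\epsilon^{-2}\log(1/\epsilon))$ of them. If it measures every neuron exactly $t$ times on each of $n$ data points, for fixed $n$ and $t$, then its cost is*
$$
mnt=\Omega\!\left(m^2\max\Big\{\frac t{\epsilon^2},\frac1{t\epsilon^4}\Big\}\right)=\Omega\!\left(\frac{m^2}{\epsilon^3}\right).
$$

**Table I.** Cost in the worst case over datasets of all sizes, for constant $\delta$ and small $\epsilon\ge2^{-\sqrt m}$.

| Protocol | Upper bound | Lower bound |
|---|---|---|
| Direct, equal shots | not considered | $\Omega(m^2/\epsilon^3)$ |
| Direct, one batch | $\mathcal O(m^2\epsilon^{-2}\log(1/\epsilon))$ | $\Omega(m^2\epsilon^{-2}\log(1/\epsilon))$ |
| Direct, adaptive | $\mathcal O(m^2/\epsilon^2)$ | $\Omega(m^2/\epsilon^2)$ |
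| Arbitrary measurements | $\mathcal O(m^2/\epsilon^2)$ | $\Omega(m^2/\epsilon^2)$ |

## V. Discussion

For $2^{-\sqrt m}\le\epsilon\le1/128$, training with direct measurements on a dataset of any size costs no more, up to a constant, than the worst case for a single data point. The circuits remain those of [1]. Feedback is used only to decide which data point to measure next, and Theorems 3 and 5 determine the price of giving it up.

Some questions remain. For $\epsilon<2^{-\sqrt m}$, our upper and lower bounds differ by a factor $\mathcal O(\log(1/\epsilon)/\sqrt m)$. We do not claim that the dependence on $\delta$ is optimal, and the constants are not tuned for practical use. We have not treated the cross-entropy extension in [1]. Finally, the lower bounds count copies of unknown states. They do not apply to protocols that simulate the encoding circuit or run its inverse.

## Appendix A: Derivation of the estimation errors

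**Proof of Proposition 1.** Condition on $i$, and write $v=v_i$ and $h=h_i$.

*One vote.* Write $u=v+\xi$ and $u'=v+\xi'$. Then
$$
u^\intercal Hu'=R^2h+\xi^\intercal Hv+v^\intercal H\xi'+\xi^\intercal H\xi'.
$$
The three random terms are centred and uncorrelated. The first two each have variance at most $\|Hv\|_2^2/t_j\le R^2h/t_j$. The third has variance at most $(m+1)/t_j^2$. Therefore
$$
\operatorname{Var}\frac{u^\intercal Hu'}{R^2}\le\frac{2h}{R^2t_j}+\frac1{R^2t_j^2}\le\frac{h2^{-j}}{32}+\frac{4^{-j}}{4096}.
$$
By Chebyshev's inequality, a vote is down with probability at most $1/8$ if $h\ge2^{1-j}$. It is up with probability at most $1/8$ if $h\le2^{-j-1}$.

*One test.* The number of up votes minus the number of down votes is a random walk, stopped at $-1$.

- If $h\ge2^{1-j}$, the walk reaches $-1$ with probability at most $1/7$. The answer is therefore light with probability at most $1/4$.
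- If $h\le2^{-j-1}$, a heavy answer requires a majority of up votes among all $6(K-j)+1$. By Chernoff's bound, this has probability at most $(7/16)^{3(K-j)}\le8^{j-K}$. The drift is at most $-3/4$, so the expected number of votes is at most $4/3$.

If $h>2^{-j-1}$, the number of votes is at most $6(K-j)+1\le7\cdot2^{K-j-1}\le7h/\lambda$. In every case, the expected number of votes is at most $2+7h/\lambda$.

*The weight.* Imagine that all $K$ tests are run. Let $J$ be the first level that answers heavy, with $J=K$ if there is none. Given $J$, the weight is $2^J$ with probability $2^{-J}$ and zero otherwise. Hence
$$
\mathbb EW=1,\qquad \mathbb EW^2=\mathbb E2^J,\qquad \Pr(W\ne0)=\mathbb E2^{-J}.
$$
For $h>0$, let $j_1$ be the least integer with $2^{1-j_1}\le h$, so that $2^{j_1}<4/h$. The tests are independent, so $\Pr(J\ge j_1+s)\le4^{-s}$ for $s\ge0$. This gives
$$
\mathbb E2^J\le\sum_{s\ge0}2^{j_1+s}4^{-s}\le8/h.
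$$
Outcomes with $2^{-J}<2h$ contribute at most $2h$ to $\mathbb E2^{-J}$. Every other value $j\le K$ has $\Pr(J=j)\le8^{j-K}$, so these values contribute at most $\sum_{j\le K}2^{-j}8^{j-K}\le4\lambda/3$. This proves (2).

*Cost.* Level $j$ is reached with probability at most $2^{-j}$, and
$$
\sum_{j<K}2^{-j}t_j\le2+64K/R. \tag{6}
$$
Each vote uses $2t_j$ sweeps, and step 4 uses $2\,\mathbb EW=2$ sweeps on average. The cost bound follows.

*Moments.* Given $i$ and $W\ge1$, the vectors $z,z'$ are independent, with mean $v$ and covariance $\preceq I/W$. Together with (2), this gives (3). It also gives
$$
\mathbb E[z^\intercal Hz\mid i,W]\le R^2(h+1/W),
$$
which with (2) implies (4).

For (5), put $r=w^\intercal v$ and note that $\|w\|_2^2\le2$. Given $i$, the left side of (5) is at most
$$
R^2\,\mathbb E\big[\mathbf 1_{W\ne0}(Wr^2+2)(Wh+1)\big]\le R^2\big(9r^2+2h+4(h+\lambda)\big).
$$
Averaging over $i$ completes the proof. ∎

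**Proof of Proposition 2.** Both claims hold for $k=0$. Condition on $A_k$, and write $N=N_k$, $B=A_{k+1}$ and $u_s=\sqrt{W_s/N}\,z_s$. Let $(i,W,z)$ come from one further independent call to $\mathrm{Screen}(H_k,k)$, and put $u=\sqrt{W/N}\,z$.

As in [14], exchangeability of $u,u_1,\dots,u_N$ gives
$$
(N+1)\,\mathbb E\big[u^\intercal(B+uu^\intercal)^{-1}u\big]
=\mathbb E\operatorname{tr}\Big[(B+uu^\intercal)^{-1}\Big(uu^\intercal+\sum_su_su_s^\intercal\Big)\Big]\le R^2.
$$
By the Sherman–Morrison formula and $B\succeq A_k/4$,
$$
u^\intercal(B+uu^\intercal)^{-1}u\ge\frac{u^\intercal B^{-1}u}{1+g},\qquad g:=4u^\intercal A_k^{-1}u=\frac{Wz^\intercal H_kz}{9R^2}.
$$
The further call is independent of $B$. Thus $\mathbb E\operatorname{tr}(B^{-1}S)\le R^2$, where $S=\mathbb E[Wzz^\intercal/(1+g)]$.

By (2) and (4), $\mathbb E[W(1+g)\mid i]\le2$. For every vector $a$, the Cauchy–Schwarz inequality now gives
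$$
(a^\intercal\Sigma a)^2=\big(\mathbb E[W(a^\intercal z)(a^\intercal v_i)]\big)^2
\le a^\intercal Sa\cdot\mathbb E[W(1+g)(a^\intercal v_i)^2]\le2\,a^\intercal Sa\cdot a^\intercal\Sigma a.
$$
Hence $S\succeq\Sigma/2$, and $\mathbb E\tau_{k+1}\le2$.

Finally, (1), (3) and $\mathbb E\tau_k\le2$ give
$$
\mathbb EA_{k+1}\preceq\tfrac14\mathbb EA_k+\Sigma+13\cdot2^{-k-1}I.
$$
The second claim follows by induction. ∎

## Appendix B: Derivation of the training guarantee

Let $\epsilon/20\le\eta\le\sqrt m$, $\sigma\ge4\eta$ and $\gamma=\eta/\sigma\le1/4$. An *$(\eta,\sigma)$-trial* is a procedure that returns a point $\bar w\in\mathcal W$ and a function $\hat F$ such that, whenever $F^*\le\sigma^2$,

- (T1) $F(\bar w)\le F^*+\gamma\sigma^2$ with probability at least $3/4$;
- (T2) for each fixed $w\in\mathcal W$, $|\hat F(w)-F(w)|\le\gamma(F(w)+\sigma^2)$ with probability at least $3/4$.

**Lemma 6** (One trial). *Suppose that $\Lambda\le2\sqrt m$. There is an $(\eta,\sigma)$-trial that always uses $\mathcal O\big((m+\sqrt m\log(1/\epsilon))/\eta^2\big)$ sweeps. With $\mathcal O(\log(1/\epsilon))$ times as many sweeps, they can all be chosen in advance, without knowing $\sigma$.*

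*Proof.* Let $K\ge0$ be the least integer with $\lambda=2^{-K}\le\sigma^2$. Since $\sigma\ge\epsilon/5$, we have $K\le\bar K:=\lceil\log_2(25/\epsilon^2)\rceil$. Compute $H=H_K$ by (1), and write $|w|^2=w^\intercal H^{-1}w$.

If $K\ge1$, then $\lambda>\sigma^2/2$. If $K=0$, then $H=I$. In both cases, using Proposition 2 in the first,
$$
\mathbb E|w|^2\le52\,(F(w)+\sigma^2)/\sigma^2\qquad\text{for each fixed }w\in\mathcal W. \tag{7}
$$

Set $G=250R^2$ and $N=\lceil10^7G/\eta^2\rceil$. Make $N$ further calls to $\mathrm{Screen}(H,K)$, and put $g_s(w)=W_s(w^\intercal z_s')z_s$. The event $\mathcal E=\{\tau_K\le40\}$ has probability at least $0.95$. Given $H$, on $\mathcal E$, equations (3) and (5) yield
$$
\mathbb Eg_s(w)=\Sigma w,\qquad\mathbb E[g_s(w)^\intercal Hg_s(w)]\le G(F(w)+\sigma^2). \tag{8}
$$

*Property (T1).* Let $\Pi$ be the projection onto the convex set $\mathcal W$ in the norm $|\cdot|$. With $\mu=\gamma/(200G)$, define
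$$
w_1=\Pi(0),\qquad w_{s+1}=\Pi\big(w_s-\mu Hg_s(w_s)\big),\qquad\bar w=\frac1N\sum_{s=1}^Nw_s.
$$
Projections are nonexpansive, so $|w_1-w^*|\le|w^*|$. Convexity gives $2w^\intercal\Sigma(w-w^*)\ge F(w)-F^*$. Given $H$, on $\mathcal E$, it follows from (8) and $F^*\le\sigma^2$ that
$$
\mathbb E|w_{s+1}-w^*|^2\le\mathbb E|w_s-w^*|^2-(\mu-\mu^2G)\,\mathbb E[F(w_s)-F^*]+2\mu^2G\sigma^2.
$$
Sum over $s$, using $\mu G\le1/2$ and the convexity of $F$. Then average over $H$, using $\mathbb E|w^*|^2\le104$ from (7). We obtain
$$
\mathbb E\big[(F(\bar w)-F^*)\mathbf 1_{\mathcal E}\big]\le\frac{208}{\mu N}+4\mu G\sigma^2\le\frac{\gamma\sigma^2}{20}.
$$
By Markov's inequality, the inequality in (T1) fails with probability at most $0.1$.

*Property (T2).* Let $\hat F(w)=N^{-1}\sum_sw^\intercal g_s(w)$. Since $(w^\intercal g)^2\le|w|^2\,g^\intercal Hg$, equations (7) and (8) give
$$
\mathbb E\big[(\hat F(w)-F(w))^2\mathbf 1_{\mathcal E}\big]\le\frac{52G(F(w)+\sigma^2)^2}{\sigma^2N}\le\frac{\gamma^2(F(w)+\sigma^2)^2}{20}.
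$$
So the inequality in (T2) also fails with probability at most $0.1$.

*Cost.* The number of calls is $N+\sum_{k<K}N_k=\mathcal O(m/\eta^2)$, uniformly in $\sigma$. By Propositions 1 and 2, each call uses $\mathcal O(1+\bar K/R)$ sweeps on average. Abort the trial, with an arbitrary output, when it reaches twenty times the resulting bound on its expected cost. This adds at most $0.05$ to each failure probability.

*One batch.* The index $i$ and the coins of a call are independent of all earlier outcomes. They can therefore be drawn in advance for each of the $\mathcal O(m/\eta^2)$ possible calls. Let $D$ be the number of heads before the first tail, capped at $\bar K$. Whatever its arguments turn out to be, the call uses at most
$$
2^{D+1}+\sum_{j\le D}2t_j(6\bar K+1)
$$
sweeps of point $i$. Since $\Pr(D\ge j)\le2^{-j}$, equation (6) bounds the expectation of this number by $\mathcal O(\bar K(1+\bar K/R))$.

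Perform this many sweeps for each call in advance, and read them as needed. In place of the abort rule, skip the trial if its planned total exceeds twenty times its expectation. This again adds at most $0.05$ to each failure probability. ∎

**Lemma 7** (Amplification). *Suppose that $F^*\le\sigma^2$, and let $\delta'\in(0,1/2]$. From $\mathcal O(\log(1/\delta'))$ independent $(\eta,\sigma)$-trials one can compute $\hat w\in\mathcal W$ and a number $U$ such that, with probability at least $1-\delta'$,*
$$
F(\hat w)\le U\le F^*+7\eta\sigma.
$$

*Proof.* Take $r$ candidates $\bar w$ from $r$ trials. Let $\tilde F$ be the pointwise median of the functions $\hat F$ from $r$ further trials. By Hoeffding's inequality, except with probability $4^{-r}+re^{-r/8}$, some candidate satisfies the inequality in (T1) and $\tilde F$ satisfies the inequality in (T2) at every candidate. A value $r=\mathcal O(\log(1/\delta'))$ makes the exceptional probability at most $\delta'$.

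Put $U(w)=(\tilde F(w)+\gamma\sigma^2)/(1-\gamma)$. At every candidate,
$$
F(w)\le U(w)\le F(w)+\tfrac83\gamma\,(F(w)+\sigma^2).
$$
The good candidate has $F(w)+\sigma^2\le9\sigma^2/4$, and hence $U(w)\le F^*+7\gamma\sigma^2$. Return the candidate with the smallest $U(w)$, together with that value. ∎

**Proof of Theorem 3.** *Case $\Lambda\le2\sqrt m$.* Let $\eta_k=2^k\epsilon/20$, and let $k_0$ be the least integer with $\eta_{k_0}\ge\sqrt m/2$. Start with $\sigma_{k_0}=4\eta_{k_0}$. For $k=k_0,\dots,0$, apply Lemmas 6 and 7 with parameters $(\eta_k,\sigma_k)$ and $\delta'=2^{-k-1}\delta$, obtaining $(\hat w_k,U_k)$. Then set
$$
\sigma_{k-1}=\max\{U_k,16\eta_{k-1}^2\}^{1/2}.
$$

We claim that, with probability at least $1-\delta$, every round meets the conclusion of Lemma 7 and
$$
\sqrt{F^*}\le\sigma_k\le\sqrt{F^*}+28\eta_k.
$$
The inequalities hold at $k_0$ because $\sqrt{F^*}\le\Lambda\le4\eta_{k_0}$. If they hold at $k$, then except with probability $2^{-k-1}\delta$,
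$$
F^*\le F(\hat w_k)\le U_k\le F^*+7\eta_k\sqrt{F^*}+196\eta_k^2\le\big(\sqrt{F^*}+14\eta_k\big)^2.
$$
Since $14\eta_k=28\eta_{k-1}$, they then hold at $k-1$, which proves the claim.

Writing $\hat w_0=(\hat\alpha,-1)$, we get $\Delta\mathcal L(\hat\alpha)\le14\sqrt2\,\eta_0<\epsilon$. The total number of sweeps is
$$
\mathcal O\Big(\frac{m+\sqrt m\log(1/\epsilon)}{\epsilon^2}\sum_{k\ge0}4^{-k}\big(k+\log(1/\delta)\big)\Big),
$$
as claimed. The values $\eta_k$ and the numbers of trials are deterministic, so the second part of Lemma 6 gives the one-batch protocol.

*Case $\Lambda>2\sqrt m$.* Draw $i\sim\pi$ and take two 1-averages $(u,b)$ and $(u',b)$, where $b=c_iy_i$. Note that $|b|\le\Lambda$ and $\mathbb Eb^2=\Lambda^2/2$. For $\|\alpha\|_2\le1$:

- $2(\alpha^\intercal u'-b)u$ is an unbiased estimate of $\nabla_\alpha F$, with second moment $\mathcal O(m\Lambda^2)$;
- $\Lambda^2/2+(\alpha^\intercal u)(\alpha^\intercal u'-2b)$ is an unbiased estimate of $F$, with variance $\mathcal O(m\Lambda^2)$.

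Run $N$ steps of Euclidean projected gradient descent on the unit ball, from $\alpha=0$, with step size $\mu=1/(\Lambda\sqrt{mN})$. The same telescoping sum as in Lemma 6 bounds the expected excess of $F$ at the averaged iterate by
$$
\frac1{2\mu N}+\mathcal O(\mu m\Lambda^2)=\mathcal O\big(\Lambda\sqrt{m/N}\big).
$$
Let $\hat F$ be the mean of the $N$ estimates of $F$. By the Markov and Chebyshev inequalities, $N=\mathcal O(m/\epsilon^2)$ gives a one-batch $(\epsilon/20,\Lambda)$-trial.

Lemma 7 then gives $F(\hat w)-F^*\le7\epsilon\Lambda/20$ with probability at least $1-\delta$. On the unit ball, $\mathcal L\ge\Lambda-\sqrt m\ge\Lambda/2$. Therefore $\Delta\mathcal L\le2(F(\hat w)-F^*)/\Lambda<\epsilon$. ∎

## Appendix C: Derivation of the lower bounds

Each instance hides a uniformly random $\theta\in\{\pm1\}^k$. Let $\theta^g$ denote $\theta$ with sign $g$ flipped. We say that a protocol *learns* $\theta$ if the expected fraction of wrong signs in its guess is at most $3/8$.

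Two equally likely hypotheses at trace distance $\Delta$ cannot be distinguished with error below $(1-\Delta)/2$. Hence, as in Assouad's method [16]:

(★) If a protocol learns $\theta$, then the trace distance between its final states under $\theta$ and $\theta^g$, averaged over $\theta$ and $g$, is at least $1/4$.

We use the qubit states $|\phi_a\rangle=\sqrt{(1+a)/2}\,|0\rangle+\sqrt{(1-a)/2}\,|1\rangle$, which have $\langle Z\rangle=a$. For $|a|,|a'|\le3/4$,
$$
\langle\phi_a|\phi_{a'}\rangle=\cos\frac{\arccos a-\arccos a'}2\ge1-\frac27(a-a')^2. \tag{9}
$$

**Lemma 8** (Learning signs from copies). *Suppose that each state a protocol can request is pure, and is either independent of $\theta$ or has a type $g\in[k]$. A state of type $g$ depends only on $\theta_g$, and its two versions have inner product $f\in[0,1)$. Then learning $\theta$ takes $T\ge k/(32(1-f))$ copies.*

*Proof.* Purify the protocol, and pad it to exactly $T$ requests. A request is an isometry $V_\theta$ that reads an index register and appends the corresponding state. We have $V_\theta^\dagger V_{\theta^g}=I-(1-f)P_g$, where $P_g$ projects onto the indices of type $g$.

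Let $\Psi_\theta$ be the state before a request. The request lowers $\operatorname{Re}\langle\Psi_\theta|\Psi_{\theta^g}\rangle$ by at most
$$
\tfrac12(1-f)\big(\|P_g\Psi_\theta\|_2^2+\|P_g\Psi_{\theta^g}\|_2^2\big).
$$
Since $\sum_gP_g\preceq I$, the average of this over $\theta$ and $g$ is at most $(1-f)/k$. All other operations preserve inner products.

The squared trace distance of two pure states is at most $2(1-\operatorname{Re}\langle\Psi|\Psi'\rangle)$. So (★) and Jensen's inequality give $1/16\le2T(1-f)/k$. ∎

**Proof of Theorem 4.** Let $\kappa=32\epsilon\le1/4$. In both parts, a successful output gives a guess whose fraction $\varphi$ of wrong signs is at most $1/16$. The protocol then learns $\theta$, because $\frac13+\frac23\cdot\frac1{16}=\frac38$.

(a) Let $k=m$. Give every data point the label $1$ and the state $\bigotimes_j|\phi_{\kappa\theta_j/\sqrt m}\rangle$. Guess $\theta_j=\operatorname{sign}\alpha_j$. For $\|\alpha\|_2\le1$,
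$$
\Delta\mathcal L(\alpha)=\kappa\Big(1-\frac{\theta^\intercal\alpha}{\sqrt m}\Big)\ge\frac\kappa2\Big\|\alpha-\frac\theta{\sqrt m}\Big\|_2^2\ge\frac{\kappa\varphi}2.
$$
Success thus implies $\varphi\le1/16$.

A direct measurement of $Z_j$ can be simulated from one copy of qubit $j$. By (9), the two versions of that qubit have $1-f\le2\kappa^2/m$. Lemma 8 gives $T\ge m^2/(64\kappa^2)$.

(b) Let $k$ be the largest power of two not exceeding $\min(m,d)/2$, and put $b=m-k$. Let $S$ be a $k\times k$ Hadamard matrix. Write $|\Phi_a\rangle$ for $|\phi_a\rangle$ with $|0\rangle,|1\rangle$ replaced by $|0^b\rangle,|1^b\rangle$. All labels are $1/4$, and the states are as follows.

- For each $g\in[k]$, there are $\lfloor d/(2k)\rfloor\ge d/(4k)$ points of type $g$. Their first $b$ qubits are in $|\Phi_a\rangle$ with $a=(1/2+\kappa\theta_g)/\sqrt b$. Their last $k$ qubits are in the basis state whose $Z$-values form row $g$ of $S$.
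- The remaining points, at least $d/2$ in number, have the state $|\Phi_{1/(2\sqrt b)}\rangle|+\rangle^{\otimes k}$.

Let $\alpha_0=b^{-1/2}\sum_{j\le b}\alpha_j$, and let $\beta$ consist of the last $k$ coefficients. A point of type $g$ has residual
$$
u_g+\kappa\alpha_0\theta_g,\qquad u_g=\alpha_0/2-1/4+(S\beta)_g.
$$
The remaining points have residual $\alpha_0/2-1/4$. The choice $\alpha_j=1/(2\sqrt b)$ for $j\le b$ and $\beta=-\kappa S^{-1}\theta/2$ has zero loss and squared norm $(1+\kappa^2)/4\le1$.

A successful output therefore has $\mathcal L\le\epsilon$, and the remaining points force $\alpha_0\ge1/2-2\sqrt2\epsilon\ge1/4$. Guess $\theta_g=-\operatorname{sign}u_g$. A wrong guess means that the residual of type $g$ has magnitude at least $\kappa/4$. Hence $\epsilon^2\ge(\varphi/4)(\kappa/4)^2$, so $\varphi\le1/16$.

By (9), $1-f\le2\kappa^2/b$. Lemma 8 gives
$$
T\ge\frac{bk}{64\kappa^2}\ge\frac{m\min(m,d)}{512\kappa^2}.\qquad∎
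$$

**Proof of Theorem 5.** Let $\kappa=10^5\epsilon\le10^{-5}$ and $k=m-1$. Fix $a\in[\kappa,1/4]$ and put $\zeta=\kappa^2/a^2$.

*The instance.* Choose a column $j_0$ uniformly, and index $\theta$ by the other columns. Let $\bar\theta=\theta/\sqrt k$, extended by zero at $j_0$. Independently for each data point, draw a mark $\chi\sim\mathrm{Bernoulli}(\zeta)$ and an independent $s\in\{\pm1\}^m$ with density
$$
1+\tfrac12s_{j_0}\sin(\bar\theta^\intercal s)
$$
relative to the uniform distribution. The point has label $1/4$, and its state is the product of states $|\phi_\cdot\rangle$ with features $\frac12e_{j_0}+a\chi s$.

Direct calculation gives $\mathbb Es=0$ and $\mathbb Ess^\intercal=I+c(e_{j_0}\bar\theta^\intercal+\bar\theta e_{j_0}^\intercal)$, where
$$
c=\tfrac12\sqrt k\,\sin(k^{-1/2})\cos^{k-1}(k^{-1/2})\in[1/5,1/2].
$$
Write $\alpha_0=\alpha_{j_0}$, $\beta=\alpha-\alpha_0e_{j_0}$ and $u=\alpha_0/2-1/4$. The expected squared residual is
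$$
\bar{\mathcal L}(\alpha)^2=u^2+\kappa^2(1-c^2)\alpha_0^2+\kappa^2\|\beta+c\alpha_0\bar\theta\|_2^2. \tag{10}
$$

*Success reveals $\theta$.* The residual equals $\psi^\intercal(u,\kappa\alpha)$, where $\psi=(1,a\chi s/\kappa)$. We have $\mathbb E\psi\psi^\intercal\succeq I/2$ and $\mathbb E\|\psi\|_2^4\le4m^2/\zeta\le m^2/\kappa^2$.

By Markov's inequality, with probability at least $0.99$ the empirical mean of $\psi\psi^\intercal$ is within $10m/(\kappa\sqrt d)\le\epsilon/(2\kappa)$ of its expectation in Frobenius norm. On this event, $|\mathcal L-\bar{\mathcal L}|\le(\epsilon/\kappa)\bar{\mathcal L}$ for all $\alpha$.

The feasible point $\alpha_0=1/2$, $\beta=-c\bar\theta/2$ has $\bar{\mathcal L}=\ell:=\kappa\sqrt{1-c^2}/2$. So a successful output satisfies
$$
\bar{\mathcal L}\le\frac{\ell+3\epsilon/2}{1-\epsilon/\kappa}\le\ell+3\epsilon\le\kappa.
$$
By (10), $|u|\le\kappa$, so $\alpha_0\ge1/2-2\kappa$. The middle term of (10) is then at least $\ell^2-2\kappa^3$, and hence
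$$
\|\beta+c\alpha_0\bar\theta\|_2^2\le5\epsilon/\kappa+2\kappa\le7\cdot10^{-5}.
$$
Since $c\alpha_0\ge1/20$, the guess $\theta_j=-\operatorname{sign}\beta_j$ is wrong on a fraction at most $0.028$ of the signs. As $1/3+0.01+0.028<3/8$, the protocol learns $\theta$.

*Information in the outcomes.* Condition on $j_0$, the marks and the protocol's randomness. This fixes the number $t_{ij}$ of measurements of each entry. Different data points give independent outcomes, and unmarked points carry no information about $\theta$.

Consider a marked point $i$, and take as reference the experiment in which $s$ is uniform. In that experiment the columns are independent. Let $\mu_j$ be the posterior mean of $s_j$ given the outcomes in column $j$, and let $P_\pm$ be the laws of these outcomes given $s_j=\pm1$.

The overlap in (9) is also the Bhattacharyya coefficient of a single $Z$ measurement, and this coefficient is multiplicative over independent measurements. Therefore
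$$
\mathbb E\mu_j^2=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le3a^2t_{ij}.
$$
Since also $|\mu_j|\le1$, we have $\mathbb E\mu_j^2\le\omega_{ij}:=\min\{1,3a^2t_{ij}\}$.

Relative to the reference experiment, the true outcomes of point $i$ have density
$$
1+\tfrac12\mu_{j_0}\,\mathbb E[\sin(\bar\theta^\intercal s)\mid\text{outcomes}]\ge\tfrac12.
$$
By the addition formula for the sine, flipping $\theta_j$ changes this density by at most $|\mu_{j_0}\mu_j|/\sqrt k$. The $\chi^2$-divergence between the two laws, and hence their relative entropy, is at most $2\omega_{ij_0}\omega_{ij}/k$.

Sum over $i$, and average over the marks and the pairs $j_0\ne j$. Put $\bar t_i=m^{-1}\sum_jt_{ij}$. By concavity of $\min\{1,\cdot\}$ and $k\ge m/2$, the average relative entropy is at most
$$
\frac{8\zeta}m\,\mathbb E\sum_i\min\{1,3a^2\bar t_i\}^2.
$$
By (★) and Pinsker's inequality, it is at least $1/8$. We conclude that
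$$
\mathbb E\sum_ia^{-2}\min\{1,3a^2\bar t_i\}^2\ge\frac m{64\kappa^2}\qquad\text{for every }a\in[\kappa,1/4]. \tag{11}
$$

*Summing over scales.* The protocol is one-batch and the labels do not depend on $a$, so the law of the counts does not depend on $a$. For any $t\ge0$, the sum of $a^{-2}\min\{1,3a^2t\}^2$ over all powers of two $a$ splits into two geometric series, each at most $4t$.

The interval $[\kappa,1/4]$ contains $\Omega(\log(1/\epsilon))$ powers of two. Summing (11) over them gives
$$
\mathbb E\sum_{i,j}t_{ij}=m\,\mathbb E\sum_i\bar t_i=\Omega\big(m^2\epsilon^{-2}\log(1/\epsilon)\big).
$$

For equal shots, (11) with $a=1/4$ gives $n\ge m/(1024\kappa^2)$, and with $a=\kappa$ it gives $nt^2\ge m/(576\kappa^4)$. These are the two bounds on $mnt$ in the theorem, and their geometric mean is $\Omega(m^2/\epsilon^3)$. ∎
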